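# THE PRICE OF ZERO-MEAN REGULARIZATION: SPURIOUS MINIMA OF THE NORMALIZED SPECTRAL CONTRASTIVE LOSS

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

Zero-mean regularization adds a constant $\tau$ to the negative-pair similarities in the spectral contrastive loss. Zhou et al. described the global minimizers of its supervised version. We ask how far such a description extends to local minimizers when features are normalized, as in their implementation. We consider $r$ balanced classes, each represented by one free unit vector in $\mathbb R^d$, $d\ge2$. For $\tau=0$, the Benedetto–Fickus theorem says that no local minimizer is spurious. We construct examples showing that regularization destroys this property. For $\tau\ge\min\{1,3/d\}$, spurious minimizers exist if and only if $r=d+2$ and $d\notin\{2,3,4,5,7\}$, and we list all of them. This also answers a question of Dragnev and Musin on quadratic energies. For $r=d+1$, they exist for all small $\tau>0$ and never for $\tau>2/((d+2)(d-1))$, a threshold that is exact for odd $d$. For every other $r$ there are none at any $\tau>0$. These results extend to several samples per class when the weight $\mu$ of the negative term satisfies $\mu(1+\tau)<\sqrt r/10$.

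## 1 INTRODUCTION

The spectral contrastive loss [6] turns representation learning into matrix approximation. Zhou et al. [12] shift its negative-pair similarities by $\tau$, which amounts to penalizing the mean feature. They show that the global minimizers of the supervised loss collapse each class to a point, and that the shift moves these points towards the simplex of neural collapse [9]. Their result [12, Theorem 3.3] is stated for every number of classes $r$ and every dimension $d$.

Two gaps separate that result from training. First, the implemented loss normalizes the features [12, Table 7], so it is no longer solved by truncating a fixed spectrum. Second, training is a local search. The natural strengthening would say that every local minimizer of the normalized loss is global. Such guarantees are known for normalized cross-entropy with $d>r$, under a temperature condition [11]. With one feature per class and $\tau=0$, the guarantee holds for all $r$ and $d$, because the loss is then the frame potential of Benedetto and Fickus [1].

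We determine how far this strengthening can go when $\tau>0$. With one feature per class and $d\ge2$, our contributions are as follows:

- For $r=d+2$, we construct spurious minimizers that persist however large $\tau$ is. For $\tau\ge\min\{1,3/d\}$, the local minimizers are exactly the pairs of orthogonal regular simplices whose dimensions differ by a factor of at most two.
- For $r=d+1$, weak regularization creates at least $2^d-1$ spurious minimizers. We give a threshold above which none remain, and it is exact for odd $d$.
- For all other $r$ and all $\tau>0$, every local minimizer is global. An example shows that this cannot be extended to second-order critical points.

We then transfer the results on local minimizers to several samples per class, under a bound on the weight of the negative term.

## 2 Preliminary

Throughout, $d\ge2$, $r\ge2$ and $\tau>0$ unless stated otherwise. Matrix norms are Frobenius norms, $J=\mathbf 1\mathbf 1^\top$, and $\circ$ is the entrywise product. A local minimizer is *spurious* if it is not global.

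**Normalized Loss.** Each class has $n$ features $f_{c,i}$, treated as free unit vectors in $\mathbb R^d$, with mean $h_c$. The supervised loss implemented in [12, Table 7] has a weight $\mu>0$ and equals

$$\mathcal L(f)=-\frac2r\sum_c\|h_c\|^2+\frac{\mu}{(rn)^2}\sum_{c,i,c',j}\big(f_{c,i}^\top f_{c',j}+\tau\big)^2.\tag{2.1}$$

**One Feature per Class.** If $f_{c,i}=x_c$ for all $i$, then $\mathcal L=-2+\mu E(X)/r^2$, where

$$E(X)=\sum_{i,j=1}^r(x_i^\top x_j+\tau)^2=\Big\|S-\frac rdI\Big\|^2+2\tau\|m\|^2+const.\tag{2.2}$$

Here $X\in\mathbb R^{r\times d}$ has unit rows $x_i^\top$, $S=X^\top X$ and $m=X^\top\mathbf 1$. A configuration with $S=(r/d)I$ and $m=0$ is a *spherical 2-design* [2]. When 2-designs exist, they are exactly the global minimizers.

**Limitations of the Classical Argument.** At $\tau=0$, every vector of a critical configuration is an eigenvector of $S$. The configuration therefore splits into orthogonal pieces, and this drives the proof in [1]. For $\tau>0$, the critical equation is

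$$(\lambda_iI-S)x_i=\tau m,\tag{2.3}$$

with Lagrange multipliers $\lambda_i$. The splitting is lost whenever $m\ne0$.

## 3 The Landscape of the Zero-Mean Regularized Loss

We first treat the two exceptional class counts and then show that there are no others. Appendix A compares the results with earlier work, and Appendix B contains the proofs.

### 3.1 Spurious Minima under Strong Regularization

Let $a+b=d$ with $1\le a\le b$. Let $X_{a,b}$ consist of two regular simplices centered at the origin, in orthogonal subspaces of dimensions $a$ and $b$. It has $d+2$ points.

**Theorem 3.1.** *Let $r=d+2$.*

*(i) For $a<b$, the configuration $X_{a,b}$ is a local minimizer of $E$ if*

$$\tau\,bd\,(2a+1-b)>2(b-a),\tag{3.1}$$

*and is not one if the reverse strict inequality holds.*

*(ii) Let $\tau\ge\min\{1,3/d\}$. Up to orthogonal maps and relabeling, the local minimizers of $E$ are exactly the $X_{a,b}$ with $b\le2a$. The one with $a=\lfloor d/2\rfloor$ is global, and the other $\lfloor d/2\rfloor-\lceil d/3\rceil$ are spurious.*

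**Remark.** The smallest spurious example in (ii) has eight classes in $\mathbb R^6$: a triangle orthogonal to a 4-simplex. These minimizers have mean zero, so increasing $\tau$ only raises the loss around them. They are close to optimal in value, with excess loss $\mathcal L$ at most $\mu/(2dr^2)$ over the best collapsed configuration.

### 3.2 Spurious Minima under Weak Regularization

For $r=d+1$, the global minimizer is the regular simplex of neural collapse. Put

$$\tau_d=\frac{2}{(d+2)(d-1)}.$$

**Theorem 3.2.** *Let $r=d+1$.*

*(i) If $\tau>\tau_d$, every local minimizer of $E$ is a regular simplex centered at the origin.*

*(ii) If $d$ is odd and $0<\tau<\tau_d$, then $E$ has a spurious local minimizer.*

*(iii) For every $d$ and all sufficiently small $\tau>0$, $E$ has at least $2^d-1$ spurious local minimizers with distinct Gram matrices.*

### 3.3 All Other Numbers of Classes

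**Theorem 3.3.** *If $r\notin\{d+1,d+2\}$, then for every $\tau>0$ every local minimizer of $E$ is global. If $r\ge d+3$, it is a spherical 2-design.*

At $\tau=0$, even the critical points with positive semidefinite Hessian are global minimizers [8, Theorem 1]. Regularization destroys this stronger property too.

**Proposition 3.4.** *Let $r=k\nu$ and $d=r-k+1$, with integers $k\ge4$ and $\nu\ge2$. If $0<\tau\le2/(r(r+2))$, then $E$ has a critical point with positive semidefinite Hessian that is not a local minimizer.*

### 3.4 Several Samples per Class

**Theorem 3.5.** *Let $n\ge1$.*

*(i) If $\mu(1+\tau)<\sqrt r/10$, the local minimizers of $\mathcal L$ are exactly the configurations $f_{c,i}=x_c$ in which $X$ is a local minimizer of $E$.*

*(ii) If $\mu\le r$, each spurious minimizer in Theorem 3.1(ii) gives a spurious local minimizer of $\mathcal L$.*

**Remark.** Part (ii) covers the default $\mu=10$ of [12] with $\tau=1$ in every dimension $d\ge8$. The experiments in [12] have $r<d$, so they do not meet these examples.

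## 4 Conclusion

With one unit feature per class, zero-mean regularization can create spurious minima only for $d+1$ or $d+2$ classes, and it does so in both cases. For $\tau\ge\min\{1,3/d\}$, the list of spurious minima is complete. Three questions remain open here: the full list for $r=d+2$ at smaller $\tau$, the exact threshold for $r=d+1$ with even $d$, and the landscape of (2.1) for large $\mu$.

# Appendix

## A More Clarification

**Comparison to Energy Minimization.** Dragnev and Musin [3] proved that the local minimizers of the logarithmic energy of $d+2$ points are the configurations $X_{a,b}$. In their Section 6.2(b), they expect their results to extend to the potentials $c_2t^2+c_1t+c_0$ with $c_1>2c_2>0$, which is our $E$ with $\tau>1$. They cite Tumanov [10] for the global minimizer when $d=3$.

Theorem 3.1 gives the extension in every dimension, with one change: the splits with $b>2a$ are unstable. The idea of moving two simplices along the axis of a remaining point is from [3], where a one-parameter deformation suffices. The row-sum estimate in Appendix B.2 is a version of their Lemma 5.1.

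**Comparison to Frame Theory.** Spherical 2-designs are also called balanced unit norm tight frames [5]. Their existence for $r\ge d+3$ is due to Mimura [7], and we do not use it. Part (a) of Lemma B.1 is the perturbation of Benedetto and Fickus [1]. Its other parts handle the directions that appear when $\tau>0$.

## B Proof of Theorems, Lemmas and Propositions

**Optimality Conditions.** Let $X$ satisfy (2.3). Put $K=XX^\top$ and $T=\operatorname{Diag}(\lambda)-\tau J$. Then $TX=XS=KX$. On matrices $Y$ with unit rows, $E(Y)=\|YY^\top-T\|^2+const$.

Call $V$ *tangent* if $v_i^\top x_i=0$ for all $i$. On tangent $V$, the Hessian is a positive multiple of

$$Q(V)=\tfrac12\|XV^\top+VX^\top\|^2+\langle K-T,VV^\top\rangle.\tag{B.1}$$

Equivalently,

$$Q(V)=\tfrac12\|X^\top V+V^\top X\|^2+\tau\|V^\top\mathbf 1\|^2+\sum_iv_i^\top(S-\lambda_iI)v_i.\tag{B.2}$$

Local minimizers have $Q\ge0$. Conversely, by rotation invariance, $X$ is a local minimizer if $Q(V)>0$ for every tangent $V$ that is not of the form $X\Omega$ with $\Omega$ skew.

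If $K-T\succeq0$, then $K$ is the projection $T_+$ of $T$ onto the positive semidefinite cone. Hence $K$ minimizes $\|K+\tau J\|^2$ over all correlation matrices, and $X$ is global. That convex problem has a unique, hence permutation-invariant, solution. Its off-diagonal entries are $\max\{-\tau,-1/(r-1)\}$, so its rank is at least $r-1$.

If a local minimizer has rank below $d$, then testing $V=wu^\top$ with $Xu=0$ gives $K-T\succeq0$. Consequently, **every local minimizer with $r>d$ has rank $d$**.

**Blocks and Roots.** Let $X$ be a local minimizer with $r>d$. Let $\Lambda_1<\dots<\Lambda_L$ be the distinct multipliers. *Block* $\ell$ consists of the $n_\ell$ indices with multiplier $\Lambda_\ell$. The matrix $T$ has two kinds of eigenvectors [4]:

- The zero-sum vectors supported on block $\ell$ have eigenvalue $\Lambda_\ell$.
- The vectors $w_k=(1/(\lambda_i-\theta_k))_i$ have eigenvalue $\theta_k$, where the *roots* $\theta_k$ solve $\tau\sum_i(\lambda_i-\theta)^{-1}=1$.

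The roots interlace as $\theta_1<\Lambda_1<\theta_2<\dots<\theta_L<\Lambda_L$. Put $c_k=\|w_k\|^{-2}$ and $\hat w_k=\sqrt{c_k}\,w_k$.

The column space of $X$ is $T$-invariant, and $K=TP$, where $P$ projects onto it. Call an eigenvector *used* if it lies in this space and *unused* if it is orthogonal to it. Used eigenvalues are positive and are the eigenvalues of $S$.

Let $\Gamma$ index the used roots. Split the zero-sum vectors on block $\ell$ into a used space $Z_\ell$ and an unused space $N_\ell$, of dimensions $d_\ell$ and $e_\ell$. Since $K_{ii}=1$, the projections onto $Z_\ell$ and $N_\ell$ have constant diagonal on the block, and

$$1=\psi(\Lambda_\ell)+\frac{\Lambda_\ell d_\ell}{n_\ell},\qquad\psi(t)=\sum_{k\in\Gamma}\frac{\theta_kc_k}{(t-\theta_k)^2}.\tag{B.3}$$

Call the block *spread* if $d_\ell>0$, or equivalently if $\psi(\Lambda_\ell)<1$.

For $k\in\Gamma$, let $u_k$ be the unit eigenvector of $S$ with $Xu_k=\sqrt{\theta_k}\hat w_k$, and let $W$ be the span of these vectors. Then $m\in W$ and $u_k^\top m>0$. All points of block $\ell$ have the same projection onto $W$, of squared norm $\psi(\Lambda_\ell)$. A block with $e_\ell=0$ is a single point of $W$ or a regular simplex centered in $W$. The edge directions of different blocks are orthogonal to each other and to $W$.

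**Two Types.** Lemma B.3 shows that $X$ is a 2-design or has one of two types.

- *Type A:* $|\Gamma|=1$, $e_L=1$, $d_L=d-1$, $\Lambda_L<2$, and at most one point lies outside block $L$. Then $r\le d+2$. The space $N_L$ is spanned by a balanced sign vector, so block $L$ consists of two congruent orthogonal simplices with a common center.
- *Type B:* every $e_\ell=0$, $L\notin\Gamma$, block $L$ is spread, and $\Lambda_L\le2$. Then exactly $r-d$ roots are unused.

In Type B, the diagonal of $T-K$ shows that every $\Lambda_\ell$ is a zero of

$$\chi(t)=t-1-\tau-\sum_{j\notin\Gamma}\frac{\theta_jc_j}{(t-\theta_j)^2}.\tag{B.4}$$

This function has at most $2(r-d)+1$ zeros. We always count zeros with multiplicity.

### B.1 Proof of Theorem 3.1

*Proof of (i).* Write $X_{a,b}=\operatorname{diag}(X_1,X_2)$. It is critical, with multiplier $\alpha=1+1/a$ on the first simplex and $\beta=1+1/b$ on the second. Write the blocks of $V$ uniquely as

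$$V_{jk}=X_jM_{jk}+\mathbf 1y_{jk}^\top/\nu_j,\qquad(\nu_1,\nu_2)=(a+1,b+1).$$

Substitution in (B.2) gives

$$\begin{aligned}Q={}&2\alpha^2\|\operatorname{sym}M_{11}\|^2+2\beta^2\|\operatorname{sym}M_{22}\|^2+\alpha\beta\|M_{12}+M_{21}^\top\|^2\\&+(\alpha-\beta)\Big(\frac{\|y_{21}\|^2}{b+1}-\frac{\|y_{12}\|^2}{a+1}\Big)+\tau\|y_{11}+y_{21}\|^2+\tau\|y_{12}+y_{22}\|^2.\end{aligned}$$

Tangency says that $x_i^\top M_{jj}x_i=-y_{jj}^\top x_i/\nu_j$ on simplex $j$. In particular, $\operatorname{sym}M_{11}=0$ forces $y_{11}=0$.

On the second simplex, the right-hand sides sum to zero and have squared norm $\|y_{22}\|^2/(b(b+1))$. The matrices $x_ix_i^\top$ there have Gram matrix $(1-b^{-2})I+b^{-2}J$. Hence the minimum of $2\beta^2\|\operatorname{sym}M_{22}\|^2$ given $y_{22}$ is $2\|y_{22}\|^2/(b(b-1))$.

The sign of $Q$ is therefore decided by the form

$$\frac{2\|y_{22}\|^2}{b(b-1)}-\frac{(b-a)\|y_{12}\|^2}{ab(a+1)}+\tau\|y_{12}+y_{22}\|^2.$$

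Its $2\times2$ coefficient matrix has a positive diagonal entry and determinant

$$\frac{\tau bd(2a+1-b)-2(b-a)}{ab^2(a+1)(b-1)}.$$

If the determinant is negative, $Q$ takes a negative value. If it is positive, then $Q\ge0$, with equality only when all $y_{jk}$ vanish and $(M_{jk})$ is skew. □

*Proof of (ii).* If $a<b\le2a$, then (3.1) holds for all $\tau>1/d$. If $b>2a$, the reverse inequality holds. If $a=b$, then $X_{a,b}$ is a 2-design. Also $\|S\|^2=d+4+1/a+1/b$, which is smallest exactly for the most balanced split. It remains to show that every local minimizer is some $X_{a,b}$.

**Step 1: Reduction to two variables.** For a 2-design, $L=1$ and $N_1$ is spanned by a balanced sign vector, which gives $X_{d/2,d/2}$.

Otherwise $\Lambda_L\le2$ by Lemma B.3. Since $\tau\ge2/d$,

$$\theta_1\le\mathbf 1^\top T\mathbf 1/r\le2-\tau r<0,$$

so $1\notin\Gamma$. In Type A, this gives $L=2$ and $\Gamma=\{2\}$.

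In Type B, the unused roots are $\theta_1$ and $\theta_L$. If $L=2$, then $W=0$ and $X$ is some $X_{a,b}$. Suppose $L\ge3$, so that $\theta_L>\theta_2>0$.

We first show that $\Lambda_1>0$. Otherwise block 1 is a single point $x\in W$. Its coordinates $\xi_k=u_k^\top x$ satisfy

$$\sum_k\xi_k^2=1,\qquad\sum_k\xi_k^2/\theta_k=x^\top S^{-1}x\le1,\qquad\theta_kc_k=\xi_k^2(\theta_k-\Lambda_1)^2\ge\xi_k^2\theta_k^2.$$

Jensen's inequality then gives

$$\psi(\Lambda_L)\ge\sum_k\xi_k^2(\Lambda_L/\theta_k-1)^{-2}\ge\Big(\Lambda_L\sum_k\xi_k^2/\theta_k-1\Big)^{-2}\ge1.$$

This is impossible, since block $L$ is spread.

Next, $\mathbf 1^\top w_1=1/\tau$ gives $c_1\le\tau^2r$. Since $\tau(r-2)\ge2$,

$$\frac{c_1}{|\theta_1|}\le\frac{\tau^2r}{\tau r-2}\le1+\tau,$$

and so $\chi(0)<0$. Now $\chi\to+\infty$ at $\theta_1$, so it has a zero in $(-\infty,\theta_1)$ and one in $(\theta_1,0)$. It also vanishes at $\Lambda_L$. At most two of its five possible zeros therefore lie in $(0,\theta_L)$.

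It follows that $L=3$ and $\chi'(\Lambda_1)>0$. By Lemma B.4, block 1 is a single point. Block 2 is spread, since two unit vectors on the line $W$ would give $\theta_2\ge2$.

In both remaining cases, $X$ consists of the point $-u_2$ and two orthogonal simplices at positive heights along $u_2$. Let their sizes be $\nu\ge\nu'\ge2$ and their heights be $p/\nu$ and $q/\nu'$. Then $\nu+\nu'=d+1$, so $d\ge3$ and $\tau\ge3/d$. Also $\delta:=p+q-1=u_2^\top m>0$.

**Step 2: We may assume $p\ge q$.** If $\nu=\nu'$, relabel. Otherwise let $\lambda,\lambda'>\theta_2$ be the multipliers of the two simplices, and put $t=q^2/\nu'$. Then

$$\lambda'=\frac{\nu'-t}{\nu'-1}>\theta_2>1+t,$$

so $t<1/\nu'$. Therefore $\lambda'>1+1/\nu'\ge\nu/(\nu-1)>\lambda$. By (2.3), the heights are $\tau\delta/(\lambda-\theta_2)$ and $\tau\delta/(\lambda'-\theta_2)$, so $p>q$. In either case $p>1/2$.

**Step 3: Instability.** Put $\gamma=1/(\nu(\nu-1))$ and $\gamma'=1/(\nu'(\nu'-1))$. As the two heights vary, $E$ equals a constant plus

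$$\Phi(p,q)=\gamma(p^2-1)^2+\gamma'(q^2-1)^2+\frac{2p^2q^2}{\nu\nu'}+2\tau(p+q-1)^2.$$

With $g=\tau\delta$ and $\omega=p^2q^2/(\nu\nu')$, stationarity reads

$$\gamma p^2(1-p^2)=gp+\omega,\qquad\gamma'q^2(1-q^2)=gq+\omega.\tag{B.5}$$

In particular $p,q<1$. At this point $\frac14\nabla^2\Phi=G-gC^{-1}$, where

$$G=2\begin{pmatrix}\gamma p^2&pq/(\nu\nu')\\pq/(\nu\nu')&\gamma'q^2\end{pmatrix},\qquad C=\begin{pmatrix}p(1-p)&-pq\\-pq&q(1-q)\end{pmatrix}.$$

We have $\det C=-pq\delta<0$ and $\det G=4d\gamma\gamma'\omega$. Let $\phi(t)=t^2/(1+t)$. Evaluating $\operatorname{tr}(GC)$ with (B.5) yields

$$\det(GC-gI)=g^2\big[1-2\phi(p)-2\phi(q)\big]+2g\omega\Big[\frac1{1+p}+\frac1{1+q}-\frac{2d\gamma\gamma'pq}{\tau}\Big].$$

We show that both brackets are positive. Since $\gamma\le4/(d^2-1)$, we have $\gamma/\tau\le1/2$ and $d\gamma/\tau\le3/2$. By (B.5), $\delta<p(1-p^2)/2\le p(1-p)$, so $q<1-p^2$.

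The first bracket is positive because $\phi$ is increasing, $p>1/2$, and

$$1-2\phi(p)-2\phi(1-p^2)=\frac{p^2(1-p)(2p^2+2p-1)}{(1+p)(2-p^2)}>0.$$

The second is positive because $\gamma'\le1/2$ and $pq<p(1-p^2)<2/5$.

Since $\det C<0$, we get $\det\nabla^2\Phi<0$. This contradicts local minimality. □

In Lemmas B.1, B.3 and B.4, $X$ is any local minimizer with $r>d$, and $\tau>0$ is arbitrary. Call a $k$-dimensional space of zero-sum vectors on a block *simplicial* if the rows of an orthonormal basis matrix are the $k+1$ vertices of a regular simplex, each repeated equally often.

**Lemma B.1.**

*(a) If $e_\ell>0$, no lower block is spread.*

*(b) If $d_\ell>0$, at most one unused root exceeds $\Lambda_\ell$. If one does, $Z_\ell$ is simplicial.*

*(c) If $e_\ell>0$, at most one used root is below $\Lambda_\ell$. If one is, $N_\ell$ is simplicial.*

*(d) Two unused roots cannot both exceed two used roots.*

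*Proof.* Consider a relation $\sum_ja_j\circ z_j=0$ in which each $a_j$ is an unused eigenvector and each $z_j$ is a used eigenvector whose eigenvalue is no larger. Write $z_j=Xb_j$. Then $V=\sum_ja_jb_j^\top$ is tangent and $X^\top V=0$, so $Q(V)=\langle V,VS-TV\rangle$.

Each $a_jb_j^\top$ is an eigenvector of the self-adjoint map $V\mapsto VS-TV$, with nonpositive eigenvalue. Since $Q\ge0$, the terms with strictly negative eigenvalue must sum to zero. Each failure of the lemma gives a relation that violates this.

(a) For $a\in N_\ell$ and $z\in Z_{\ell'}$ with $\ell'<\ell$, we have $a\circ z=0$.

(b) Given two such roots, a nonzero combination $w$ of their eigenvectors vanishes on block $\ell$. Then $w\circ z=0$ for $z\in Z_\ell$. Given one such root $\theta_j$, the product $w_j\circ z$ is a nonzero multiple of $z$. Products in $N_\ell\circ Z_\ell$ have equal eigenvalues, so we must have $Z_\ell\cap\operatorname{span}(N_\ell\circ Z_\ell)=0$. Apply Lemma B.2.

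(c) Repeat (b) with the roles of used and unused vectors exchanged.

(d) Partial fractions give $(\theta_j-\theta_k)\,w_j\circ w_k=w_j-w_k$. The alternating sum over two choices of $j$ and two choices of $k$ is zero. □

**Lemma B.2.** *Let $\mathbb R^\nu=\langle\mathbf 1\rangle\oplus Z\oplus N$ be an orthogonal decomposition. Suppose that $Z\ne0$ and that the projection onto $Z$ has constant diagonal. If $Z\cap\operatorname{span}(Z\circ N)=0$, then $Z$ is simplicial.*

*Proof.* Let $Y$ be an orthonormal basis matrix of $Z$. Its rows $z_i$ have equal norms and sum to zero.

The hypothesis implies that for every $g$ there is $y\perp Z\circ N$ with $Y^\top y/\nu=g$. The columns of $\operatorname{Diag}(y)Y$ are then orthogonal to $N$. Hence $y_iz_i=Mz_i+g$, where $M=Y^\top\operatorname{Diag}(y)Y$ is symmetric. It follows that

$$(y_i-y_j)\,z_i^\top z_j=g^\top(z_j-z_i).$$

Since $g$ is arbitrary, distinct rows are never orthogonal. Summing around three distinct rows gives $\sum_{\rm cyc}(z_j-z_i)/(z_i^\top z_j)=0$. Three distinct points on a sphere are affinely independent, so the three inner products agree.

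The distinct rows therefore form a regular simplex. Taking the inner product of $\sum_iz_i=0$ with each vertex shows that the multiplicities are equal. The rows span and are centered, so there are $\dim Z+1$ vertices. □

**Lemma B.3.** *$X$ is a 2-design, or has Type A or Type B.*

*Proof.* **Case $e_L>0$.** By Lemma B.1(a) and (c), all lower blocks lie in $W$ and $|\Gamma|\le1$. If $\Gamma=\emptyset$, then $L=1$ and $X$ is a 2-design.

Otherwise $d_L=d-1\ge1$ and $N_L$ is simplicial, say with multiplicity $\nu$. Then $n_L=(e_L+1)\nu$ and $d_L=(e_L+1)(\nu-1)$. So $\nu\ge2$, and (B.3) gives $\Lambda_L<\nu/(\nu-1)\le2$. Each point outside block $L$ contributes 1 to the used root, which is below 2. Hence there is at most one such point.

Suppose $e_L\ge2$. In a basis matrix of $N_L$, apply a small nontrivial rotation of $\mathbb R^{e_L}$ to the rows forming one of the $\nu$ copies of the simplex. The columns stay orthonormal and zero-sum, and the row norms stay equal. The new column space $N'$ is not simplicial.

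Choose an orthogonal matrix $O$ near the identity that acts only on the zero-sum vectors of block $L$ and maps $N_L$ to $N'$. Then $OX$ has unit rows and the same $S$, $m$ and $T$ as $X$. It is close to $X$ and has the same energy, so it is also a local minimizer. This contradicts Lemma B.1(c). Thus $e_L=1$, which is Type A.

**Case $e_L=0$.** We first show that $L\notin\Gamma$. Suppose otherwise. Then $L\ge2$, because $r>d$. Take $i$ in block $L-1$ and $j$ in block $L$, and let $\Pi$ transpose them. Projection onto a convex cone is firmly nonexpansive, so

$$2(\Lambda_L-\Lambda_{L-1})\big((T_+)_{jj}-(T_+)_{ii}\big)=\langle T_+-\Pi T_+\Pi,\;T-\Pi T\Pi\rangle\ge\|T_+-\Pi T_+\Pi\|^2.$$

The right side is positive. Otherwise $\Pi w_L=\pm w_L$, because $\theta_L>0$ is a simple eigenvalue of $T_+$. This is impossible, since $w_L(i)<0<w_L(j)$ and $w_L$ has a third nonzero entry. Hence $(T_+)_{jj}>(T_+)_{ii}$.

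On the other hand, $T_+-K$ is a nonnegative combination of matrices $aa^\top$ with $a$ an unused eigenvector. Each such $a$ is a multiple of some $w_k$ with $k<L$, or lies in some $N_\ell$ with $\ell<L$. In both cases $a_j^2\le a_i^2$. Since $K_{ii}=K_{jj}$, this is a contradiction.

So $L\notin\Gamma$. Then either $\psi=0$, or $\psi(\Lambda_L)<\psi(\Lambda_{L-1})\le1$. Thus block $L$ is spread, and (B.3) gives $\Lambda_L\le1+1/d_L\le2$.

A point $x$ outside block $L$ is orthogonal to the $\Lambda_L$-eigenspace of $S$. Hence $x^\top Sx<2$, so $x$ is not repeated. A lower block that is not spread is therefore a single point. A lower spread block is simplicial by Lemma B.1(b), and its multiplicity must be one. So every $e_\ell=0$, which is Type B. □

**Lemma B.4.** *Let $X$ have Type B with $\Gamma\ne\emptyset$. If a block $\ell<L$ is spread, then $\chi'(\Lambda_\ell)\le0$.*

*Proof.* Put $\lambda=\Lambda_\ell$. Take $i\ne i'$ in the block. With $\mathbf e_i$ the coordinate vectors, set

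$$\zeta=(\mathbf e_i-\mathbf e_{i'})/\sqrt2\in Z_\ell,\qquad z=P\mathbf e_i-\zeta/\sqrt2.$$

Then $z\perp\zeta$, and

$$\rho:=\|z\|^2=z_i=z_{i'}=P_{ii}-\tfrac12=\tfrac12-\sum_{j\notin\Gamma}\hat w_j(i)^2.$$

Since $\Gamma\ne\emptyset$, we have $\rho>0$.

Choose $u$ and $v$ with $Xu=\sqrt\lambda\,\zeta$ and $Xv=z$. Then $\|u\|=1$. For

$$V=\sum_{j\notin\Gamma}\beta_j\hat w_ju^\top+\kappa\,\zeta v^\top,$$

equation (B.1) gives

$$Q=\sum_{j\notin\Gamma}(\lambda-\theta_j)\beta_j^2+\rho\kappa^2.$$

Tangency is the single equation $\sqrt\lambda\sum_j\beta_j\hat w_j(i)+\rho\kappa=0$. This hyperplane is the $Q$-orthogonal complement of the vector given by $\beta_j=\sqrt\lambda\hat w_j(i)/(\lambda-\theta_j)$ and $\kappa=1$. At that vector, $Q$ equals

$$\sum_{j\notin\Gamma}\frac{\lambda\hat w_j(i)^2}{\lambda-\theta_j}+\rho=\tfrac12\chi'(\lambda).$$

The form has a negative coefficient, $\lambda-\theta_L$. If $\chi'(\lambda)>0$, the hyperplane therefore contains a negative direction, which is impossible. □

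### B.2 Proof of Theorem 3.2

*Proof of (i).* Let $X$ be spurious. We show that $\tau\le\tau_d$. There is one unused eigenvalue $\theta$, and $\theta>0$ because otherwise $K-T\succeq0$. Thus $K=T-yy^\top$, with $\|y\|^2=\theta$ and $Ky=0$. With $\sigma=\mathbf 1^\top y$, this gives

$$K_{ij}=-\tau-y_iy_j\quad(i\ne j),\qquad y_i^3=(\theta-1-\tau)y_i+\tau\sigma.$$

A constant $y$ gives the regular simplex, so $s:=\sigma^2/\theta<r$. Put $A=1-(r-1)\tau$ and $B=A+\tau(r-s)$. Summing the identities above gives

$$\sum_{i\ne j}y_iy_j(y_i+y_j)=2\sigma A,\qquad\sum_{i\ne j}y_i^2y_j^2=\theta B,\qquad\|m\|^2=rA+\theta(1-s).$$

Since $Ky=0$ and $K_{ii}=1$, the vector $y$ has at least two nonzero entries, so $B>0$. Also $\sum_iy_i^4\ge\theta^2/r$ gives $\theta\ge rB/(r-1)$.

Let $H$ have zero diagonal and off-diagonal entries

$$H_{ij}=y_i+y_j-\frac{2\sigma A}{\theta B}\,y_iy_j.$$

Then $y^\top Hy=0$, so $H=XV^\top+VX^\top$ for a tangent $V$. Moreover,

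$$m^\top V^\top y=\mathbf 1^\top Hy=\tfrac12\|H\|^2=(r-2+s)\theta-2sA^2/B.$$

The condition $Q(V)\ge0$ says that $\|V^\top y\|^2\le\frac12\|H\|^2$. By Cauchy–Schwarz, $\frac12\|H\|^2\le\|m\|^2$, that is,

$$(r-3+2s)\theta-2sA^2/B\le rA.\tag{B.6}$$

Suppose $A>0$. Insert $A^2/B\le A$ and $\theta\ge r(A+\tau(r-s))/(r-1)$ into (B.6). After rearranging and dividing by $r-s$, we get $\tau r(r-3+2s)\le2A$. Hence $\tau(r^2-r-2)\le2$, which is $\tau\le\tau_d$.

Suppose $A\le0$. Two entries of $y$ have nonnegative product, so $K_{ij}\ge-1$ gives $\tau\le1$ and $|A|\le r-2$. From $\|m\|^2\ge0$ we get $s\le1$ and $|A|\le\theta/r$. Thus $B\ge1$ and $A^2/B\le\theta$. Now (B.6) gives $(r-3)\theta\le rA\le0$. This forces $r=3$ and $\tau=1/2=\tau_2$. □

*Proof of (ii).* Here $r\ge4$ is even. Put $a^2=(1+\tau)/(r-1)$, and let $y$ have equally many entries $a$ and $-a$. The condition $\tau<\tau_d$ is equivalent to $r\tau<2a^2$.

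Set $T=ra^2I-\tau J$ and $K=T-yy^\top$. Then $K$ is a correlation matrix of rank $d$ with kernel spanned by $y$. Its least positive eigenvalue is $r(a^2-\tau)$. Any factor $X$ is critical and has $m\ne0$, so it is not global.

Let $V$ be tangent and put $H=XV^\top+VX^\top$. Let $\beta_i$ be the row sums of $H'=(y_iy_jH_{ij}/a^2)_{ij}$. They sum to zero, so

$$\|\beta\|^2=\tfrac12\sum_{i\ne j}H'_{ij}(\beta_i+\beta_j)\le\tfrac12\|H\|\sqrt{2(r-2)}\,\|\beta\|.$$

Since $\|XV^\top y\|=\|Hy\|=a\|\beta\|$, we obtain

$$Q(V)=\tfrac12\|H\|^2-\|V^\top y\|^2\ge\tfrac12\|H\|^2\Big(1-\frac{(r-2)a^2}{r(a^2-\tau)}\Big).$$

The last factor is positive, and $H=0$ only for infinitesimal rotations. So $X$ is a local minimizer. □

*Proof of (iii).* At $\tau=0$, the minimizing Gram matrices are the $2^d$ matrices $(rI-\varepsilon\varepsilon^\top)/d$ with $\varepsilon\in\{\pm1\}^r$. Choose disjoint compact neighborhoods of them among the correlation matrices of rank at most $d$. The energy converges uniformly as $\tau\to0$. So for small $\tau$, its minimum over each neighborhood is attained in the relative interior. Only one of these neighborhoods contains the regular simplex. □

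### B.3 Proof of Theorem 3.3 and Proposition 3.4

*Proof of Theorem 3.3.* If $r\le d$, a local minimizer either has rank below $d$ or is an invertible square matrix. In the second case $K=T$. In both cases $K-T\succeq0$, so it is global.

Let $r\ge d+3$, and suppose that a local minimizer is not a 2-design. By Lemma B.3 it has Type B, with at least three unused roots.

**Step 1: The pattern of roots.** If $\theta_\ell$ and $\theta_{\ell+1}$ are both unused, then block $\ell$ is spread. This is clear if $\psi=0$. Otherwise, for $\ell=1$ we have $\psi(\Lambda_1)<\psi(\Lambda_2)\le1$. For $\ell>1$, the function $\psi$ is strictly convex on $[\Lambda_{\ell-1},\Lambda_{\ell+1}]$ and at most 1 at both ends.

Let $\theta_j$ be the second largest unused root. By Lemma B.1(b), no block $\ell<j$ is spread. Hence no two consecutive roots among $\theta_1,\dots,\theta_j$ are unused. At least two of these roots are unused, and by Lemma B.1(d) at most one is used.

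It follows that $j=3$ and that the unused roots are exactly $\theta_1,\theta_3,\theta_L$. Blocks 1 and 2 are single points of $W$. If $L=4$, then $W$ is a line and $\theta_2\ge2$, which is impossible. So $L\ge5$.

**Step 2: Counting zeros.** We claim that $\chi$ has at most two zeros in $(\theta_3,\theta_L)$. Note that $\theta_3>\theta_2>0$, so $\chi\to-\infty$ at $\theta_3$ and at $\theta_L$.

If $\theta_1\ge0$, then $\chi$ is strictly concave on this interval. If $\theta_1<0$, then $\chi\to+\infty$ at $\theta_1$. In that case it has a zero below $\theta_1$ and an odd number of zeros in $(\theta_1,\theta_3)$. The latter include $\Lambda_1$ and $\Lambda_2$, so there are at least three. Together with $\Lambda_L$, this accounts for five of its at most seven zeros. The claim follows.

Hence $L=5$, $\Gamma=\{2,4\}$ and $\chi'(\Lambda_3)>0$. By Lemma B.4, block 3 is a single point.

**Step 3: The last configuration.** Three unit vectors lie in the plane $W$, so $\theta_2+\theta_4\ge3$ and $\theta_4>3/2$. A fourth would give $\theta_4>2$, so block 4 is spread. Since $\Lambda_4,\Lambda_5>3/2$, equation (B.3) forces $n_4=n_5=2$.

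Let $t$ be the sum of the squared norms of the projections of these four points onto $W$. Then

$$t=\theta_2+\theta_4-3<2\theta_4-3,\qquad t=4-\Lambda_4-\Lambda_5<4-2\theta_4.$$

Adding the two inequalities gives $t<1/2$.

The vector $Xu_4$ has positive sum. It is positive on the four points of blocks 4 and 5, and these entries sum to at most $2\sqrt t<\sqrt2$. It is negative on the three single points, and the squares of these entries sum to at least

$$\theta_4-t>(3-t)/2>5/4.$$

Numbers in $[0,1]$ with sum at most $3/2$ have squares summing to at most $5/4$. So the negative entries have total absolute value above $3/2>\sqrt2$, a contradiction. □

*Proof of Proposition 3.4.* Divide the indices into $k$ groups of size $\nu$. Let $R$ project onto the zero-sum vectors that are constant on each group. Put

$$\lambda=(1+\tau)r/d,\qquad T=\lambda I-\tau J,\qquad K=T-\lambda R,\qquad s=\lambda-\tau r.$$

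The bound on $\tau$ gives $2s\ge\tau r^2>0$. So $K$ is a correlation matrix of rank $d$. Any factor $X$ is critical and has $m\ne0$. By Theorem 3.3 it is not a local minimizer.

Let $u$ be the unit vector with $Xu=\sqrt{s/r}\,\mathbf 1$. For tangent $V$, put $H=XV^\top+VX^\top$, $P=I-R$ and $b=RVu$. Since $S=\lambda I-\tau r\,uu^\top$, equation (B.1) gives

$$Q=\tfrac12\|PHP\|^2-\tau r\|b\|^2.$$

The columns of $\operatorname{Diag}(b)R$ are constant on each group. Therefore

$$0=\langle\operatorname{Diag}(b),H\rangle=\langle\operatorname{Diag}(b),PHP\rangle+2\sqrt{s/r}\,\|b\|^2.$$

Thus $\|PHP\|\ge2\sqrt{s/r}\,\|b\|$, and $Q\ge(2s/r-\tau r)\|b\|^2\ge0$. □

### B.4 Proof of Theorem 3.5

Let $\bar f$ and $\Sigma$ be the mean and second moment of all features. Put $D=\mu(\Sigma-I/d)$, $g=\mu\tau\bar f$ and $\epsilon=\mu(1+\tau)/\sqrt r$.

**Step 1: A bound at local minimizers.** Rotating one class changes only its interactions with the other classes. The sum of the second derivatives along all coordinate-plane rotations is the spherical Laplacian. For $t=f^\top f'$, it sends $(t+\tau)^2$ to $-2\eta(t)$, where

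$$\eta(t)=dt^2-1+(d-1)\tau t.$$

At a local minimizer, $\eta$ therefore has nonpositive sum over pairs from different classes. Within a class, $\eta\le(d-1)(1+\tau)$. Averaging over all pairs gives

$$\|\Sigma-I/d\|^2+\tau\|\bar f\|^2\le(1+\tau)/r.$$

By Cauchy–Schwarz,

$$\|D\|+\|g\|\le\epsilon.\tag{B.7}$$

**Step 2: Collapse.** Let $\epsilon<1/10$. Fix a class of a local minimizer, with features $f_i$ and mean $h$. Stationarity gives $(D+\kappa_iI)f_i=h-g$ for some multipliers $\kappa_i$. So $\big||\kappa_i|-\|h\|\big|\le\epsilon$.

For tangent vectors $v_i$ on this class, with mean $\bar v$, the second-order condition is

$$\|\bar v\|^2\le\frac\mu r\Big(\tfrac12\big\|\operatorname{avg}(v_if_i^\top+f_iv_i^\top)\big\|^2+\tau\|\bar v\|^2\Big)+\operatorname{avg}\,v_i^\top(D+\kappa_iI)v_i.$$

The first term on the right is at most $\epsilon(\operatorname{avg}\|v_i\|)^2$. Moving a single feature therefore gives $\kappa_i\ge-\epsilon$.

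Now let $u$ be a unit eigenvector of $\operatorname{avg}f_if_i^\top$ with eigenvalue $\sigma\le1/2$. Take $v_i=u-(u^\top f_i)f_i$. Then $\bar v=(1-\sigma)u$ and $\operatorname{avg}\|v_i\|^2=1-\sigma$. The condition gives $1/2\le\|h\|+3\epsilon$.

Hence $|\kappa_i|\ge1/2-4\epsilon>\epsilon$, and so $\kappa_i>\epsilon$. Subtracting two stationarity equations gives

$$(f_i-f_j)^\top\Big(D+\frac{\kappa_i+\kappa_j}2I\Big)(f_i-f_j)=0.$$

The middle matrix is positive definite, so $f_i=f_j$. Restricting to collapsed configurations shows that the class features locally minimize $E$.

**Step 3: Lifting.** Let $f$ be near the collapsed configuration of a local minimizer $X^*$ of $E$. Put $x_c=h_c/\|h_c\|$ and $\delta_c=1-\|h_c\|^2$. Let $S$ and $m$ belong to $X=(x_c)$.

We have $\|h_c-x_c\|\le\delta_c$. The second moment of class $c$ is $(1-\delta_c)x_cx_c^\top$ plus a positive semidefinite matrix of trace $\delta_c$. The negative term of $\mathcal L$ is convex in $(\Sigma,\bar f)$, so

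$$\mathcal L(f)\ge-2+\frac{\mu E(X)}{r^2}+2\Big(1-\frac\mu r\big(\lambda_{\max}(S)-\lambda_{\min}(S)+2\tau\|m\|\big)\Big)\operatorname{avg}_c\delta_c.$$

Since $E(X)\ge E(X^*)$, it suffices that the coefficient of $\operatorname{avg}_c\delta_c$ is positive at $X^*$.

In (i), the bound (B.7) with $n=1$ shows that this coefficient is at least $2(1-2\epsilon)>0$.

In (ii), we have $m=0$ and $\lambda_{\max}(S)-\lambda_{\min}(S)=1/a-1/b<1$, so it is positive for $\mu\le r$. The lifted minimizer is spurious, because the most balanced split has lower loss. □
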